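# Sustained Lookahead Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead counterfactual fairness (LCF), introduced by Zuo et al. (2024), asks that an individual and their counterfactual twin have the same status after responding once to a machine learning (ML) model. Deployed models stay in use, and individuals respond to them many times. We ask how long LCF can last, for nonlinear causal models and predictors whose gradient responses are reversible. When the latent state ranges over $\mathbb R^d$, a regular predictor can maintain LCF through the first $d$ rounds at most, and every linear causal model attains this bound. Retraining does not remove the obstruction: asymptotically, at least a fraction $1/(d+1)$ of all pairs of entry and evaluation dates are unfair, and this fraction is exact. We also determine the best exponential rate at which the counterfactual gap can decay. On a compact state space, LCF can become permanent, but only if the responses erase information. If $\rho_a$ is the smallest Jacobian determinant of the response of group $a$, then LCF from round $p$ onward requires the Kraft inequality $\sum_a\rho_a^{\,p}\le1$. This threshold is sharp.

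## 1 Introduction

ML models used in lending, hiring and admissions change the people they score. Counterfactual fairness (Kusner et al., 2017) compares the predictions a person would receive in different social groups, but does not constrain what happens to that person afterwards. Zuo et al. (2024) therefore proposed LCF, which compares the person's future *status* across groups. In their setting, individuals move their latent traits one step along the gradient of the predictor. For linear causal models, they construct a predictor that closes the counterfactual gap exactly in that step.

However, this guarantee concerns a single response. If their predictor is left in place, an initial gap $c$ evolves as
$$c,\quad 0,\quad -2c,\quad -6c,\quad -14c,\quad\dots$$
(Example 4.1). The predictor sees a person's state and not their history. Someone who has already been compensated looks the same as a newcomer who is still owed compensation, and so is compensated again.

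In this work, we ask whether a better predictor can avoid this, and for how long. We study responses that do not merge distinct individuals of the same group. This holds for convex predictors, and for any smooth predictor when the step size is below the inverse of its curvature. Our contributions are the following.

- We prove that with $d$ latent variables of full support, LCF cannot hold throughout the first $d+1$ rounds. We also give an exact bound for models that are retrained in every round (Theorem 4.1 and Corollary 4.1).
- For every linear causal model and any number of groups, we construct a predictor that satisfies LCF at any $d$ prescribed rounds (Theorem 5.1). We show that the gap cannot decay faster than the response contracts distances between individuals (Theorem 5.2).
- On compact state spaces, we identify the sharp amount of volume contraction needed to make LCF permanent by a given round (Theorems 6.1 and 6.2).

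## 2 Related Work

Most work on counterfactual fairness constrains decisions. Zhou et al. (2024) and Generali Lince et al. (2026) study optimal counterfactually fair prediction in static settings. Hu and Zhang (2022) and Zhang et al. (2026) consider causally fair decisions over time. Bian et al. (2026) give conditions for a single decision to yield counterfactually fair outcomes.

Several studies follow outcomes at the group level. Liu et al. (2018) show that static constraints can harm the groups they protect. Mouzannar et al. (2019) obtain eventual equality from a contraction condition. Tang et al. (2023) ask for a latent tier to be independent of the group after a given number of steps, and prove a one-step impossibility result for a multiplicative update. The closest work is Zuo et al. (2024), whose fairness notion and response model we adopt. The gradient response also appears in Rosenfeld et al. (2020). To our knowledge, no earlier work bounds the duration of LCF.

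Our proofs draw on ideas from other areas. For linear dynamics, Theorem 4.1 is a Hankel rank bound of the kind used in realization theory (Ho and Kalman, 1966). To handle nonlinear dynamics we rescale and then differentiate, a standard device in large-scale geometry (Pansu, 1989). The last step of Theorem 5.2 resembles the volume bound on the eluder dimension of linear classes (Russo and Van Roy, 2013). Theorem 6.1 adapts the counting proof of the Kraft–McMillan inequality (Karush, 1961), and its interpretation echoes Landauer (1961). Theorem 6.2 uses separated contractions as in Hutchinson (1981).

## 3 Problem Formulation

### 3.1 Background: causal model and LCF

Consider a structural causal model with sensitive attribute $A\in\mathcal A=\{0,\dots,k-1\}$, where $k\ge2$, features $X$, status $Y$, and exogenous variables $U$. We call $U$ the *state* and write $\Omega\subseteq\mathbb R^d$ for its support. Composing the structural equations gives the status and the prediction in each world:
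$$Y_{A\leftarrow a}(u)=f_a(u),\qquad \hat Y_{A\leftarrow a}(u)=g_a(u).$$
An individual of group $a$ responds by moving to
$$T_a(u)=u+\eta\nabla g_a(u),\qquad \eta>0 .$$

**Assumption 3.1.** Each $f_a$ is $L$-Lipschitz on $\Omega$, and there is $c>0$ such that $|f_a-f_b|\ge c$ on $\Omega$ whenever $a\neq b$.

This assumption holds throughout. When $\Omega=\mathbb R^d$, continuity lets us label the groups so that $f_1\ge f_0+c$. A *linear model* has $f_a(u)=v^{\mathrm T}u+c_a$ with $v\ne0$ and distinct $c_a$. The model in Theorem 5.1 of Zuo et al. has this form whenever its counterfactual gap is nonzero.

We use LCF in its individual-level form, which requires $f_a\circ T_a$ not to depend on $a$. The perfect predictor of Zuo et al. has this property, and their experimental metrics measure departures from it.

Their formal definition asks only for equal conditional distributions given $(X,A)$. Our impossibility results apply to that definition too, provided that the predictor is a function of $(X,A)$, the feature noise $U_X$ is recoverable from $(X,A)$, and the label noise $U_Y$ is independent of $(U_X,A)$. In that case $U_Y$ never moves. We take $U_X$ as the state and $f_a(u)=\mathbb E[Y_{A\leftarrow a}\mid U_X=u]$, and use that equal distributions have equal means.

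### 3.2 Reversible responses

**Definition 3.1.** A predictor is *reversible* if each $g_a\in C^2(\mathbb R^d)$ satisfies $I+\eta\nabla^2g_a\succ0$. For $\lambda\in(0,1]$, it is *$\lambda$-regular* if, in addition,
$$\lambda I\preceq I+\eta\nabla^2g_a\preceq\Lambda I\quad\text{and}\quad \sup_u\|\nabla g_a(u)-\nabla g_b(u)\|<\infty$$
for some $\Lambda<\infty$ and all $a,b$. It is *regular* if it is $\lambda$-regular for some $\lambda$.

The response $T_a$ is the gradient of $\psi_a(u)=\frac12\|u\|^2+\eta g_a(u)$. For a reversible predictor, $\psi_a$ is strictly convex, so $T_a$ is injective. For a $\lambda$-regular predictor, $T_a$ is a $\Lambda$-Lipschitz bijection of $\mathbb R^d$ with a $(1/\lambda)$-Lipschitz inverse. Every $C^2$ predictor with bounded gradient and $\eta\sup\|\nabla^2g_a\|<1$ is regular.

Without reversibility, a predictor can simply overwrite a trait. In a linear model with $v_d\ne0$, the predictor $g_a(u)=-(u_d+c_a/v_d)^2/(2\eta)$ replaces $u_d$ by $-c_a/v_d$ and equalizes statuses forever. Our results measure how much of this erasure is unavoidable.

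## 4 Lookahead Counterfactual Fairness over Many Rounds

A *schedule* deploys a predictor $g^{(n)}$, with responses $T_a^{(n)}$, in round $n=1,2,\dots$. Between dates $s<n$, an individual of group $a$ moves by
$$T_a^{s\to n}=T_a^{(n)}\circ\dots\circ T_a^{(s+1)}.$$
We require $T_a^{(n)}(\Omega)\subseteq\Omega$. Thus any state that an incumbent reaches is also a possible state for a newcomer.

**Definition 4.1.** A pair of dates $(s,n)$ is *fair* if $f_a\circ T_a^{s\to n}$ on $\Omega$ does not depend on $a$. For a fixed predictor, *round $t$ is fair* if $f_a\circ T_a^t$ on $\Omega$ does not depend on $a$.

LCF is the statement that round 1 is fair. For a fixed predictor, we write $\Delta_t=f_1\circ T_1^t-f_0\circ T_0^t$ for the gap after $t$ rounds.

**Example 4.1.** Take a linear model with two groups and $c_1-c_0=c$. The predictor of Zuo et al., with the linear additive term used in their experiments, is
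$$g_a=\frac{\kappa}{2\eta\|v\|^2}f_{1-a}^2+\ell_a,$$
where $\ell_0,\ell_1$ are affine with a common gradient. It is 1-regular. It satisfies LCF for $\kappa=1$ and their Relaxed LCF for $0<\kappa<2$.

If the twins have statuses $y_0$ and $y_1$, their predictions use the counterfactual values $y_0+c$ and $y_1-c$. Hence $\Delta_{t+1}=\Delta_t+\kappa(\Delta_t-2c)$, which gives
$$\Delta_t=c\,\big(2-(1+\kappa)^t\big).$$
The gap changes sign and diverges for every $\kappa>0$.

The next theorem shows that every regular predictor eventually fails, even with retraining.

**Theorem 4.1 (Violation of LCF under repeated deployment).** *Let $\Omega=\mathbb R^d$. Under any schedule of regular predictors, every set of $d+2$ dates contains a pair that is not fair.*

*Proof sketch.* Consider a fictitious history that responds as group 1 until the $j$-th date and as group 0 afterwards. Compare it with the history that stays in group 0. If all pairs are fair, the switch lowers the status at the $j$-th date and leaves it unchanged at later dates. This gives $d+1$ independent ways to alter a sequence of statuses. Each comes from a bounded displacement of the initial state, and we show that $\mathbb R^d$ has room for only $d$ of them. See Appendix A.1.

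Let $\mathrm{Tur}(N,d+1)$ be the number of pairs that lie in different parts when $N$ objects are split into $d+1$ parts as evenly as possible. It is at most $\frac{d}{d+1}\cdot\frac{N^2}{2}$.

**Corollary 4.1.** *Let $\Omega=\mathbb R^d$.*

1. *For a fixed regular predictor and any integer $p\ge1$, one of the rounds $p,2p,\dots,(d+1)p$ is not fair. In particular, LCF fails by round $d+1$ and never becomes permanent.*
2. *For any schedule of regular predictors, at most $\mathrm{Tur}(N,d+1)$ pairs among the dates $0,\dots,N-1$ are fair.*

By continuity, each violation occurs on an open set of states, and so affects a positive fraction of the population.

## 5 Predictors under Multi-round LCF

We now show that the bounds of $d$ initial rounds and $\mathrm{Tur}(N,d+1)$ pairs are attained.

**Theorem 5.1 (Predictor with $d$ fair rounds).** *Consider any linear model on $\mathbb R^d$, with any number of groups. For any positive integers $t_1<\dots<t_d$, there is a convex quadratic 1-regular predictor whose fair rounds are exactly $t_1,\dots,t_d$. For every $N$, some schedule of 1-regular predictors has exactly $\mathrm{Tur}(N,d+1)$ fair pairs among the dates $0,\dots,N-1$.*

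*Proof sketch.* Give the predictor a different curvature in each of $d$ directions. The gap is then a constant plus $d$ exponentials, and the linear term of the predictor can place their zeros. See Appendix A.2.

The predictor in Example 4.1 curves in only one direction, which explains why it has at most one fair round.

Since exact fairness cannot last, one may ask only that the gap shrink over time, in the spirit of Relaxed LCF. Let $D_t=\sup_u|\Delta_t(u)|$.

**Theorem 5.2 (Best rate of decay).** *Let $\Omega=\mathbb R^d$. For every $\lambda$-regular predictor and every integer $p\ge1$,*
$$\sup_{t\ge p}\ \lambda^{-t}D_t\ \ge\ \frac{c}{1+2\lambda^p}.$$
*In particular, $\limsup_t\lambda^{-t}D_t\ge c$ if $\lambda<1$, and $\limsup_tD_t\ge c/3$ if $\lambda=1$. In every linear model with $c_1-c_0=c$, some $\lambda$-regular predictor has $D_t=c\lambda^t$ for all $t$.*

*Proof sketch.* Faster decay would give arbitrarily large matrices of rank at most $d$ whose diagonal entries exceed all entries below the diagonal, in absolute value, by a fixed factor. The other entries grow at most linearly with the size of the matrix. A volume argument rules this out. See Appendix A.3.

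For $\lambda<1$, both the rate and the leading constant are therefore optimal. Convex regular predictors are 1-regular, so none of them drives the gap uniformly to zero.

## 6 Permanent LCF on Compact State Spaces

When $\Omega$ is compact, the responses can move different groups into disjoint parts of $\Omega$. The state then records which compensation a person has received. Storing this record requires room, and room is made by compressing what was there before. We measure the compression by
$$\rho_a=\min_{u\in\Omega}\det\big(I+\eta\nabla^2g_a(u)\big).$$

**Theorem 6.1 (Kraft inequality for permanent LCF).** *Let $\Omega$ be compact with positive volume, and fix a reversible predictor with $T_a(\Omega)\subseteq\Omega$ for all $a$. If the rounds $p,2p,3p,\dots$ are all fair, then*
$$\sum_{a\in\mathcal A}\rho_a^{\,p}\le1 .$$

*Proof sketch.* Consider the $k^n$ fictitious histories that choose a group anew every $p$ rounds. Two such histories can end at the same state only if their status sequences differ by at least $c$ somewhere. Gradient ascent produces only $e^{o(n)}$ sequences that are distinguishable at this resolution. The images of $\Omega$ under the histories therefore overlap little, and we compare volumes. See Appendix A.4.

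For example, if every $\rho_a$ is at least $\rho\in(0,1)$, then LCF cannot become permanent before round $\log k/\log(1/\rho)$. In this sense, $\log_2k$ bits of the state must be erased first. The bound does not depend on the causal model, the dimension, or the size of the gap.

**Theorem 6.2 (Predictor with permanent LCF).** *Consider any linear model with $d\ge2$ and any bounded set $\Omega_0\subset\mathbb R^d$. Let $p\ge1$ be an integer, and let $\bar\rho_a>0$ satisfy $\sum_a\bar\rho_a^{\,p}<1$. There are a compact set $\Omega\supseteq\Omega_0$ of positive volume and a smooth reversible predictor such that $T_a(\Omega)\subseteq\Omega$ and $\rho_a\ge\bar\rho_a$ for all $a$, and every round $t\ge p$ is fair.*

*Proof sketch.* We use a direction orthogonal to $v$ to record the compensation received. A Hamilton–Jacobi equation gives a gradient response that moves the status by exactly the amount recorded. See Appendix A.5.

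The construction does not flatten outcomes. Two individuals whose states differ only in the direction $v$ have exactly their original status difference in every round $t\ge p$.

## 7 Worked Example

Take a linear model with $d=k=2$ and $c_1-c_0=1$. The table gives the exact gap $\Delta_t$ under four predictors. In the second row, $\Delta_t=3-3\cdot2^t+3^t$.

| Predictor | State space | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|---|
| Zuo et al. (2024), $\kappa=1$ | $\mathbb R^2$ | 0 | −2 | −6 | −14 |
| Theorem 5.1, response eigenvalues 2 and 3 | $\mathbb R^2$ | 0 | 0 | 6 | 36 |
| Theorem 5.2, $\lambda=1/2$ | $\mathbb R^2$ | 1/2 | 1/4 | 1/8 | 1/16 |
| Theorem 6.2, $p=1$, $\bar\rho_a=0.49$ | compact | 0 | 0 | 0 | 0 |

No regular predictor on $\mathbb R^2$ starts with three zeros. In the last row, permanent fairness would be impossible if $0.49$ were replaced by $0.51$.

## 8 Conclusion

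This work determined how long LCF can survive repeated deployment. With full support, the limit is the number of latent variables. On compact state spaces, permanent fairness is governed by a Kraft inequality. The impossibility results hold whatever the accuracy of the predictor, while the matching constructions are for linear models and do not optimize accuracy.

Some questions remain open. We do not know whether the bound on $\nabla g_a-\nabla g_b$ can be dropped from Theorem 4.1, or whether the constant $1/3$ in Theorem 5.2 can be raised to 1. Theorem 6.2 leaves out the case of equality and chooses its own $\Omega$, so a prescribed state space may need more contraction.

## Appendix A: Proofs

We write composition of maps by juxtaposition. Theorems 4.1 and 5.2 rely on the following lemma.

**Lemma A.1.** *Let $\Phi:\mathbb R^d\to\mathbb R^N$ be Lipschitz. There is a linear subspace $V\subseteq\mathbb R^N$ of dimension at most $d$ with the following property. If $K:\mathbb R^d\to\mathbb R^d$ satisfies $\sup_u\|K(u)-u\|<\infty$, and a closed convex set $\mathcal C$ contains $\Phi(K(u))-\Phi(u)$ for all $u$, then $V\cap\mathcal C\neq\emptyset$.*

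*Proof.* The maps $\Phi_R(x)=(\Phi(Rx)-\Phi(0))/R$ have a common Lipschitz constant and vanish at 0. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $R_i\to\infty$ to a Lipschitz map $\Psi$. By Rademacher's theorem, $\Psi$ is differentiable at some point $x$. Let $V$ be the range of $D\Psi(x)$.

Given $K$ and $\mathcal C$, put $B=\sup_u\|K(u)-u\|$. Fix $\tau>0$ and set
$$m_i=\lceil\tau R_i\rceil,\qquad b_i=\frac{K^{m_i}(R_ix)-R_ix}{m_i}.$$
Then $\|b_i\|\le B$. Telescoping and convexity give
$$\frac{\Phi_{R_i}\big(x+\frac{m_i}{R_i}b_i\big)-\Phi_{R_i}(x)}{m_i/R_i}=\frac{\Phi(K^{m_i}(R_ix))-\Phi(R_ix)}{m_i}\in\mathcal C .$$
Along a subsequence, $b_i$ converges to some $b_\tau$ with $\|b_\tau\|\le B$. Hence $(\Psi(x+\tau b_\tau)-\Psi(x))/\tau\in\mathcal C$. Now let $\tau\to0$ along a sequence on which $b_\tau$ converges to some $b$. We obtain $D\Psi(x)b\in\mathcal C$. ∎

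### A.1 Proof of Theorem 4.1 and Corollary 4.1

Suppose that all pairs among $n_0<\dots<n_{d+1}$ are fair. For $1\le i,j\le d+1$, define
$$P_{a,j}=T_a^{n_0\to n_j},\qquad \Phi_i=f_0P_{0,i}=f_1P_{1,i},\qquad K_j=P_{0,j}^{-1}P_{1,j}.$$
The two expressions for $\Phi_i$ agree because $(n_0,n_i)$ is fair. The map $\Phi=(\Phi_1,\dots,\Phi_{d+1})$ is Lipschitz.

In each round, regularity gives constants $\Lambda_n,B_n$ with
$$\|T_1^{(n)}(x)-T_0^{(n)}(x')\|\le\Lambda_n\|x-x'\|+B_n .$$
By induction, $P_{1,j}-P_{0,j}$ is bounded. Since $P_{0,j}^{-1}$ is Lipschitz, $K_j-\mathrm{id}$ is bounded too.

For $i>j$, fairness of $(n_j,n_i)$ gives
$$\Phi_iK_j=f_0T_0^{n_j\to n_i}P_{1,j}=f_1T_1^{n_j\to n_i}P_{1,j}=f_1P_{1,i}=\Phi_i .$$
For $i=j$, we have
$$\Phi_jK_j=f_0P_{1,j}\le f_1P_{1,j}-c=\Phi_j-c .$$
Apply Lemma A.1 to each $K_j$ with the closed convex set
$$\mathcal C_j=\{x\in\mathbb R^{d+1}:x_j\le-c,\ x_i=0\text{ for all }i>j\}.$$
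A single subspace $V$ of dimension at most $d$ then contains a vector from each $\mathcal C_j$. These $d+1$ vectors form a triangular matrix with nonzero diagonal, so they are linearly independent. This contradiction proves the theorem.

For part 1 of the corollary, use the dates $0,p,\dots,(d+1)p$. For part 2, the graph of fair pairs has $N$ vertices and no clique of size $d+2$. By Turán's theorem (Turán, 1941), such a graph has at most $\mathrm{Tur}(N,d+1)$ edges. ∎

### A.2 Proof of Theorem 5.1

Choose orthonormal coordinates in which every $v_i\ne0$. Let $M=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with $1<\mu_1<\dots<\mu_d$. For $b\in\mathbb R^d$, the predictor
$$g_a(u)=\frac1\eta\Big(\tfrac12u^{\mathrm T}(M-I)u+c_a\,b^{\mathrm T}u\Big)$$
is convex and 1-regular, and $T_a(u)=Mu+c_ab$. Therefore
$$f_a(T_a^tu)=v^{\mathrm T}M^tu+c_a\,q(t),\qquad q(t)=1+\sum_{i=1}^d\frac{v_ib_i}{\mu_i-1}\,(\mu_i^t-1).$$
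Round $t$ is fair exactly when $q(t)=0$.

A nontrivial real combination of $d+1$ distinct exponentials has at most $d$ real zeros. This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem. Hence the matrix $(\mu_i^{t_j}-1)_{j,i}$ is invertible, since a nonzero vector in its kernel would give a combination vanishing at $0,t_1,\dots,t_d$. We can therefore choose $b$ with $q(t_1)=\dots=q(t_d)=0$. Since $q(0)=1$, the same fact shows that $q$ has no other zeros.

For the schedule, split the dates into $d+1$ consecutive blocks as evenly as possible. In each round that passes from one block to the next, deploy the predictor above with $t_j=j$. In all other rounds, deploy a constant predictor, whose response is the identity. Two dates in different blocks are separated by between 1 and $d$ nonconstant deployments, so they form a fair pair. Two dates in the same block do not. ∎

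### A.3 Proof of Theorem 5.2

Put $S_a=T_a^p$ and $\mu=\lambda^p$. As in Appendix A.1, $B=\sup\|S_1-S_0\|$ is finite. If the bound fails, there is $\theta>0$ such that
$$\theta(1+2\mu)<c\quad\text{and}\quad D_t\le\theta\lambda^t\ \text{ for all }t\ge p .$$
Set $\alpha=\theta(1+\mu)$ and $\beta=c-\theta\mu$, so that $\alpha<\beta$. Also set $C=2(LB+\theta)$, so that $\alpha\le C$.

**Step 1: a matrix of low rank.** Let $K_j=S_0^{-j}S_1^j$. We have
$$K_l-K_{l-1}=S_0^{-l}S_1S_1^{l-1}-S_0^{-l}S_0S_1^{l-1},$$
which has norm at most $B\mu^{-l}$. Summing over $l$ gives $\sup\|K_j-\mathrm{id}\|\le jB\mu^{-j}$. Next, $\Delta_0S_1=\Delta_p+f_0S_0-f_0S_1$ and $S_1$ is onto, so $D_0\le\theta+LB$.

Fix $N$. For $1\le i,j\le N$, define
$$\Phi_i=\mu^{-i}f_0S_0^i,\qquad e_{ij}=\mu^j(\Phi_iK_j-\Phi_i).$$
For $i\ge j$, adding and subtracting $f_1S_1^i$ gives
$$e_{ij}=\mu^{j-i}\big(\Delta_{ip}-\Delta_{(i-j)p}S_1^j\big).$$
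Thus $|e_{ij}|\le\theta\mu^j+\theta\le\alpha$ for $i>j$, and $e_{jj}\le\theta\mu^j-c\le-\beta$. For $i\le j$, we have
$$e_{ij}=\mu^{j-i}\big((f_0K_{j-i}-f_0)S_1^i-\Delta_0S_1^i+\Delta_{ip}\big).$$
Thus $|e_{ij}|\le NLB+(\theta+LB)+\theta\le CN$.

For each $j$, these inequalities define a closed convex set. Applying Lemma A.1 to $\Phi=(\Phi_1,\dots,\Phi_N)$ and each $K_j$, and rescaling the resulting vectors by $\mu^j$, gives the columns of a real $N\times N$ matrix $E$ with
$$\operatorname{rank}E\le d,\qquad |E_{ij}|\le CN,\qquad |E_{jj}|\ge\beta,\qquad |E_{ij}|\le\alpha\ \text{ for }i>j .$$

**Step 2: volumes.** Let $W$ be the row space of $E$, and let $Q=W\cap[-1,1]^N$. We measure volume in $W$, whose dimension lies between 1 and $d$. Let $Q_j$ be the convex hull of $\alpha Q$ and the rows $\pm E_j,\dots,\pm E_N$. Then $Q_{N+1}=\alpha Q$ and $Q_1\subseteq CN\,Q$.

Choose $\varepsilon\in(0,1)$, independent of $N$, such that $(1-\varepsilon)\beta-\varepsilon\alpha>\alpha$. Every point of $Q_{j+1}$ has $j$-th coordinate at most $\alpha$ in absolute value. Hence $Q_{j+1}$ and $(1-\varepsilon)E_j+\varepsilon Q_{j+1}$ are disjoint subsets of $Q_j$. It follows that $\operatorname{vol}Q_j\ge(1+\varepsilon^d)\operatorname{vol}Q_{j+1}$, and so
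$$(1+\varepsilon^d)^N\le(CN/\alpha)^d .$$
This is false for large $N$, which proves the lower bound. Letting $p\to\infty$ gives the two limits.

**Step 3: attainment.** In a linear model, take $g_a=-\frac{1-\lambda}{2\eta\|v\|^2}f_a^2$. The eigenvalues of $DT_a$ lie in $\{\lambda,1\}$, and $\nabla g_a-\nabla g_b$ is constant, so $g$ is $\lambda$-regular. Since $f_aT_a=\lambda f_a$, we have $\Delta_t=c\lambda^t$. ∎

### A.4 Proof of Theorem 6.1

Put $S_a=T_a^p$. For $j\ge1$, the function $\phi_j=f_aS_a^j$ on $\Omega$ does not depend on $a$. Choosing $a=b$ shows that
$$\phi_jS_b=\phi_{j+1}\quad\text{for all }b\in\mathcal A\text{ and }j\ge1. \tag{1}$$

**Step 1: histories that switch groups.** For a word $w=(a_1,\dots,a_n)\in\mathcal A^n$, let $S_w=S_{a_n}\cdots S_{a_1}$. Given $u\in\Omega$, let $u_0=u$ and $u_j=S_{a_j}u_{j-1}$. By (1),
$$f_{a_j}(u_j)=\phi_1(u_{j-1})=\phi_j(u).$$
Suppose that $S_wu=S_{w'}u'$ for distinct words $w,w'$ of length $n$. Let $j$ be the last position at which they differ. The later maps are the same in both words and are injective, so $u_j=u'_j$. By Assumption 3.1,
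$$|\phi_j(u)-\phi_j(u')|=|f_{a_j}(u_j)-f_{a'_j}(u_j)|\ge c. \tag{2}$$

**Step 2: there are few status sequences.** Since $\psi_0$ is convex with gradient $T_0$,
$$\psi_0(T_0u)\ge\psi_0(u)+(T_0u)^{\mathrm T}(T_0u-u).$$
Substituting $\psi_0=\frac12\|\cdot\|^2+\eta g_0$ gives
$$\|T_0u-u\|^2\le2\eta\,\big(g_0(T_0u)-g_0(u)\big).$$
Along any orbit of $T_0$ in $\Omega$, the squared step lengths therefore sum to at most $H=2\eta(\max_\Omega g_0-\min_\Omega g_0)$. Since $\phi_j=f_0T_0^{pj}$, the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^{n-1}|\phi_{j+1}(u)-\phi_j(u)|\le L\sqrt{pnH}. \tag{3}$$

Let $G\subset\mathbb R$ be a finite set such that every value of $f_0$ on $\Omega$ is within $c/8$ of $G$. Assign to each $u$ a code $(q_1,\dots,q_n)\in G^n$ as follows. If $j=1$ or $|\phi_j(u)-q_{j-1}|>c/4$, *reset* $q_j$ to a nearest point of $G$ to $\phi_j(u)$. Otherwise keep $q_j=q_{j-1}$.

Between consecutive resets, $\phi_j(u)$ changes by more than $c/8$. By (3), there are at most $1+8L\sqrt{pnH}/c$ resets. A code is determined by the positions and values of its resets, so the number of codes is at most
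$$N_n=(n|G|+1)^{1+8L\sqrt{pnH}/c}=e^{o(n)}.$$
We always have $|\phi_j(u)-q_j|\le c/4$. Two states with the same code therefore satisfy $|\phi_j(u)-\phi_j(u')|\le c/2$ for all $j\le n$.

**Step 3: volumes.** Fix $x\in\Omega$. By (2), preimages of $x$ in $\Omega$ under distinct words have distinct codes. So $x$ lies in at most $N_n$ of the sets $S_w(\Omega)$, all of which are contained in $\Omega$. Each $S_w$ is injective and $C^1$, with Jacobian determinant at least $\prod_j\rho_{a_j}^{\,p}$ on $\Omega$. The change of variables formula gives
$$\Big(\sum_a\rho_a^{\,p}\Big)^n\operatorname{vol}\Omega\ \le\ \sum_{w\in\mathcal A^n}\operatorname{vol}S_w(\Omega)\ \le\ N_n\operatorname{vol}\Omega .$$
Taking $n$-th roots and letting $n\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 6.2

Rotating the coordinates and dividing all statuses by $\|v\|$ affects neither fairness nor determinants. We may therefore write $u=(y,z,x)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $f_a(u)=y+c_a$.

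**Step 1: the record.** Choose $r_a\in(\bar\rho_a,1)$ with $\sum_ar_a^p<1$. Choose disjoint closed intervals $I_a\subset(-1,1)$ of lengths $2r_a^p$. The center of $I_a$ can be written as $(1-r_a^p)m_a$ with $|m_a|<1$. The map
$$s_a(\zeta)=r_a\zeta+(1-r_a)m_a$$
sends $[-1,1]$ into $(-1,1)$, and $s_a^p([-1,1])=I_a$. Choose a smooth, compactly supported function $\sigma:\mathbb R\to\mathbb R$ that equals $c_a$ on a neighborhood of $I_a$ for each $a$.

**Step 2: the potential.** Consider the initial value problem
$$\partial_\tau W_a+\sigma(\partial_\zeta W_a)=\sigma(\zeta),\qquad W_a(0,\zeta)=\tfrac12r_a\zeta^2+(1-r_a)m_a\zeta. \tag{4}$$
Its characteristic equations (Evans, 2010, Section 3.2) are
$$\dot\zeta=\sigma'(\xi),\qquad \dot\xi=\sigma'(\zeta),\qquad \dot W=\xi\sigma'(\xi)-\sigma(\xi)+\sigma(\zeta),$$
started from $(\zeta_0,s_a(\zeta_0),W_a(0,\zeta_0))$.

For large $|\zeta_0|$, both $\zeta_0$ and $s_a(\zeta_0)$ lie outside the support of $\sigma$, so the characteristic is stationary. The remaining $\zeta_0$ lie in a compact set. Hence, for some $\tau_0>0$, the map $\zeta_0\mapsto\zeta(\tau)$ is a diffeomorphism of $\mathbb R$ whenever $|\tau|\le\tau_0$. The method of characteristics then gives a smooth solution of (4) on $[-\tau_0,\tau_0]\times\mathbb R$ that equals its initial data for large $|\zeta|$. In particular, its second derivatives are bounded. After shrinking $\tau_0$, we have $\partial_\zeta^2W_a\ge(r_a+\bar\rho_a)/2$ on this strip for all $a$.

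Let $\chi:\mathbb R\to(-\tau_0,\tau_0)$ be smooth and compactly supported, with $\chi(\tau)=\tau$ near 0. For a large number $Z$, define
$$\psi_a(u)=\tfrac12\big(y^2+\|x\|^2\big)+Z^2\,W_a\big(\chi(y/Z^2),\,z/Z\big),\qquad g_a(u)=\frac{\psi_a(u)-\frac12\|u\|^2}{\eta}.$$
Uniformly on $\mathbb R^d$,
$$I+\eta\nabla^2g_a=\nabla^2\psi_a=\mathrm{diag}\big(1,\ \partial_\zeta^2W_a,\ I_{d-2}\big)+O(1/Z).$$
For large $Z$, this matrix is positive definite and has determinant at least $\bar\rho_a$.

**Step 3: a conserved quantity.** Let $F(u)=y+\sigma(z/Z)$. Fix $R>\sup_{\Omega_0}\|u\|+\sup|\sigma|$, and put
$$\Omega=\{u:\ |F(u)|\le R,\ |z|\le Z,\ \|x\|\le R\}.$$
This set is compact and has positive volume. It contains $\Omega_0$ when $Z\ge R$.

On $\Omega$ we have $|y|\le2R$. So for large $Z$, the function $\chi$ is the identity near $\tau=y/Z^2$. Writing $\zeta=z/Z$, the response $T_a(u)=(y',z',x)$ satisfies
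$$y'=y+\partial_\tau W_a(\tau,\zeta),\qquad z'/Z=\partial_\zeta W_a(\tau,\zeta)=s_a(\zeta)+O(Z^{-2}). \tag{5}$$
By (4),
$$F(T_au)=y+\partial_\tau W_a+\sigma(\partial_\zeta W_a)=y+\sigma(\zeta)=F(u).$$
By (5), $|z'|\le Z$ for large $Z$. Hence $T_a(\Omega)\subseteq\Omega$.

Iterating (5) $p$ times shows that $z/Z$ is within $O(Z^{-2})$ of $I_a$ on $T_a^p(\Omega)$. For large $Z$, it follows that $\sigma(z/Z)=c_a$ there, so $f_a=F$ on $T_a^p(\Omega)$. For $t\ge p$ and $u\in\Omega$, we have $T_a^tu\in T_a^p(\Omega)$, and therefore
$$f_a(T_a^tu)=F(T_a^tu)=F(u).$$
The right side does not depend on $a$, so round $t$ is fair. ∎
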